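# One Dtree for All Memory Sizes

Claude

*Autonomous unpublished manuscript*

*Polynomially optimal recursive conditioning with nearly quadratic cache overhead*

## Abstract

We show that, up to polynomial changes in time and space, recursive conditioning needs only one dtree. Consider a connected Bayesian network with $n$ variables, $q$ values per variable and treewidth $w$. Let $\mathrm{OPT}(m)$ be the least running time over all dtrees and all cache factors that use at most $m$ cache entries. For each $0<\varepsilon\le1$, we construct a single dtree that, for every $m\ge1$, runs in time $\mathrm{OPT}(m)^{O(1/\varepsilon)}$ with at most $qn(2m)^{2+\varepsilon}$ entries. With no cache, the same dtree runs in time $\mathrm{OPT}(0)^{O(1/\varepsilon)}$. The construction is deterministic and takes $\exp(O(w))\,\mathrm{poly}(n)$ time and polynomial space. We also prove that the exponent 2 on memory cannot be lowered, even for Markov chains of high order. Running time is measured by Darwiche's count of recursive calls, in which cache entries are never discarded.

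## 1 Introduction

Recursive conditioning [11] performs exact inference in whatever memory it is given. It decomposes a network according to a *dtree*, and caches as many solutions of subnetworks as will fit. Each dtree therefore has a time–space curve, and the curve of the network is the lower envelope of these curves.

The dtree itself does not adapt to memory. Darwiche builds a balanced dtree for linear space and an unbalanced one for exponential space, and his experiments show that their curves cross. He asks how a given number of cache entries should be allocated in a given dtree. Even the best allocation, however, is limited by the dtree. This raises a more basic question about any-space inference: can one decomposition, chosen before the memory is known, stay close to the whole curve of the network?

The general guarantee in [11] is far from this. A balanced dtree has time exponent $O(w\log n)$ and every dtree has exponent at least $w$, so the exponent is within a factor $O(\log n)$ of optimal. We prove the following for connected networks whose variables have the same number of values.

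- One dtree comes within a *constant* factor, $O(1/\varepsilon)$, of the optimal time exponent at every memory size. To compete with caches indexed by $r$ variables, it uses caches indexed by at most $(2+\varepsilon)r+1$ variables. To compete in linear space, it uses no cache.
- The factor 2 is necessary. With caches indexed by $2r-1$ variables, the loss in the time exponent can be $\Omega(\log n)$.
- The dtree can be built in polynomial space, and in time polynomial in that of the best run with unlimited memory. Its caching rule is a threshold on context size.

The comparison class consists of all dtrees and all cache factors in the sense of [11], including fractional ones. It does not include schemes that purge caches or exploit the values in conditional probability tables (CPTs).

The difficulty is that the number of different memory regimes is unbounded, and each calls for its own cutsets. If the regimes took turns choosing cutsets, each would be slowed by all the others. We show that a new regime can instead be added to a *randomized* plan at an additive cost of $O(w)$ to the regimes already being served. This cost depends neither on their number nor on how long the new one takes. We then follow the randomized plan deterministically, losing a constant factor only once.

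Section 2 reduces tradeoff curves to graph parameters, and Section 3 states the main results. Sections 4 and 5 give the construction. Section 6 discusses earlier work and Section 7 concludes. All proofs are in Appendix A.

## 2 The Tradeoff Curve of a Dtree

Throughout, the network has $n\ge2$ variables, each with $q\ge2$ values. Its moral graph $G$ is connected, and has vertex set $V$ and treewidth $w$.

A dtree is a full binary tree whose leaves are the CPTs. The *cutset* of an internal node $t$ consists of the variables that occur in both subtrees of $t$ and nowhere outside $t$. The *context* of $t$ consists of the variables that occur both inside and outside $t$.

A cache factor $\mathsf{cf}$ specifies the fraction of context instantiations cached at each internal node. It uses $\sum_t\mathsf{cf}(t)\,q^{|\mathsf{context}(t)|}$ entries. By Theorem 6 of [11], the average number of calls to a node $t$ with parent $p$, in the absence of evidence, is

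$$\mathsf{ave}(t)=q^{|\mathsf{cutset}(p)|}\Big[\mathsf{cf}(p)\,q^{|\mathsf{context}(p)|}+(1-\mathsf{cf}(p))\,\mathsf{ave}(p)\Big].\tag{1}$$

The root receives one call. The *running time* is $\sum_t\mathsf{ave}(t)$. We write $\mathrm{OPT}(m)$ for its minimum over all dtrees and all cache factors with at most $m$ entries.

**Definition 1** *Let $r\ge0$. For an internal node $t$ of dtree $T$, let $p$ be its lowest ancestor, possibly $t$ itself, with $|\mathsf{context}(p)|\le r$. Add to $|\mathsf{context}(p)|$ the sizes of the cutsets on the path from $p$ to $t$, inclusive. The* call width *$\mathrm{cw}_r(T)$ is the largest such sum. We put $\mathrm{opt}_r=\min_T\mathrm{cw}_r(T)$.*

Call widths determine the tradeoff curve closely enough for our purposes.

**Theorem 1** *Let $T$ be a dtree and let $r\ge0$ be an integer.*

*(a) Fully caching the nodes whose contexts have size at most $r$ uses at most $nq^r$ entries, and gives running time at most $2nq^{\mathrm{cw}_r(T)}$. For $r=0$, no cache is needed.*

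*(b) Every cache factor with at most $q^{r+1}/2$ entries gives running time at least $q^{\mathrm{cw}_r(T)}/2$.*

It is convenient to condition on one variable at a time. A *region* is a nonempty subset of $V$ that induces a connected subgraph. For any $Y\subseteq V$, let $N(Y)$ be the set of vertices outside $Y$ that have a neighbor in $Y$. This set plays the role of a context.

A *policy* on a region $C$ is a tree of regions with root $C$. A node $Y$ may have a chosen vertex $u\in Y$, in which case its children are the components of $Y-u$. Otherwise it is *open* and has no children. The *depth* of a node is the number of vertices chosen above it. The *height* of the policy is the largest number of vertices chosen on a branch. To *condition on a set* $S$ in an open region $Y$ is to keep choosing vertices of $S$ until the open regions obtained from $Y$ are the components of $Y-S$.

An order $\sigma$ on $C$ defines a policy without open regions, in which we always choose the first vertex of the current region. Conversely, every policy without open regions arises from an order. We write $R^C_\sigma(u)$ for the region in which $u$ is chosen. It is the component of $u$ among the vertices of $C$ that do not precede $u$. Hence, for regions $Y\subseteq C$,

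$$R^Y_\sigma(u)\subseteq R^C_\sigma(u)\qquad\text{for all }u\in Y.\tag{2}$$

We call $u$ an *ancestor* of every vertex in $R^C_\sigma(u)$, including itself. We write $R(u)$ when $C=V$ and the order is understood.

**Definition 2** *Let $\sigma$ be an order on $V$. For a vertex $v$, let $u$ be its lowest ancestor with $|N(R(u))|\le r$. Add to $|N(R(u))|$ the number of vertices on the tree path from $u$ to $v$. The largest such sum is $\mathrm{cw}_r(\sigma)$. We put $d_r=\min_\sigma\mathrm{cw}_r(\sigma)$.*

Thus $\mathrm{cw}_0(\sigma)$ is the height of the policy, and $d_0$ is the treedepth of $G$. The reverse of $\sigma$ is an elimination order of width $\max_v|N(R(v))|$. Therefore $d_r\ge w+1$, with equality when $r\ge w$.

**Theorem 2** *Every order $\sigma$ can be converted in polynomial time into a dtree $T$ with $\mathrm{cw}_r(T)\le\mathrm{cw}_r(\sigma)$ for all $r$. Every dtree $T$ yields an order $\sigma$ with $\mathrm{cw}_r(\sigma)\le\mathrm{cw}_r(T)+1$ for all $r$.*

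## 3 A Dtree for Every Memory Size

We call a computation *efficient* if it is deterministic, takes $\exp(O(w))$ times polynomial time, and uses polynomial space.

**Theorem 3 (Main theorem)** *There is an absolute constant $c$ with the following property. Given a connected network and a rational $0<\varepsilon\le1$, one can efficiently construct a dtree $T$ such that*

$$\mathrm{cw}_0(T)\le\frac c\varepsilon\,\mathrm{opt}_0\qquad\text{and}\qquad \mathrm{cw}_{\lfloor(2+\varepsilon)r\rfloor+1}(T)\le\frac c\varepsilon\,\mathrm{opt}_r\quad\text{for all }r\ge1.$$

For $m\ge1$, put $r=\lfloor\log_q2m\rfloor$. Theorem 1(b) gives $q^{\mathrm{opt}_r}\le2\,\mathrm{OPT}(m)$, and Theorem 1(a) then gives the following.

**Corollary 1** *For every $m\ge1$, the dtree of Theorem 3 has a cache factor with at most $qn(2m)^{2+\varepsilon}$ entries and running time at most $2n\,(2\,\mathrm{OPT}(m))^{c/\varepsilon}$. With no cache, its running time is at most $2n\,(2\,\mathrm{OPT}(0))^{c/\varepsilon}$.*

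Since $\mathrm{OPT}(m)\ge\max(2n-1,\,q^w/2)$, construction and inference together take time $\mathrm{OPT}(m)^{O(1/\varepsilon)}$.

The factor 2 cannot be improved. In a Markov chain of order $r$, the parents of each variable are its $r$ immediate predecessors, as far as these exist.

**Theorem 4** *Consider the Markov chain of order $r\ge1$ on $n\ge2r$ variables. It has $\mathrm{opt}_r\le r+1$ and $\mathrm{opt}_0\le r(1+\log_2n)$. Every dtree $T$ for it satisfies*

$$\mathrm{cw}_{2r-1}(T)\ \ge\ r\log_2\frac{n}{4rh^2}-1,\qquad\text{where }h=\mathrm{cw}_0(T)+1.$$

For example, take $q=2$, $r=\lceil\log_2^2n\rceil$ and $m=n2^r$. Then $\mathrm{OPT}(m)\le4m$. Suppose a dtree runs in time $\mathrm{OPT}(0)^{O(1)}$ without a cache, so that $h=O(r\log n)$. By Theorems 1 and 4, for any fixed $\delta>0$ this dtree needs time $m^{\Omega(\log n)}$ when given $m^{2-\delta}$ entries. Hence 2 is the threshold for the memory exponent in Corollary 1.

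## 4 Keeping Contexts Small

Put $\eta=\varepsilon/2$. Fix an integer $k$ with $w<k=O(w)$. Such a $k$ can be found efficiently by the treewidth approximation of Robertson and Seymour [19].

To prove Theorem 3, we must make every branch pass through a region with at most $(2+\varepsilon)r+1$ neighbors at intervals of $O(d_r/\varepsilon)$, for every $r$. This target is awkward because further conditioning can enlarge a context. In this section we replace it with a target that further conditioning cannot undo.

**Definition 3** *Let $Y$ be a region, and let $W_1,W_2$ be disjoint subsets of $N(Y)$ of the same size $p\ge1$. Consider the graph on $Y\cup W_1\cup W_2$ formed by the edges that have an end in $Y$. Let $Z$ be a smallest vertex set meeting all $W_1$–$W_2$ paths in this graph. We call $Z$ a* split *of $Y$ if $(1+\eta)|Z|\le p$. A region is* tidy *if it has no split.*

A *step* from a tidy region chooses one vertex and then tidies the resulting components. That is, as long as one of the resulting open regions $Y$ has a split $Z$, we condition on $Z\cap Y$ in $Y$. Tidying does not depend on $r$.

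**Definition 4** *A* goal *is a family of regions closed under taking subregions. A region* meets *the goal if it belongs to the family. For a goal $\mathcal H$, a region $C$ and $v\in C$, put*

$$\mathrm{anc}^{\mathcal H}_\sigma(C,v)=\{u\in C:\ v\in R^C_\sigma(u)\text{ and }R^C_\sigma(u)\notin\mathcal H\}.$$

*The* difficulty *of $\mathcal H$ on $C$ is $\min_\sigma\max_{v\in C}|\mathrm{anc}^{\mathcal H}_\sigma(C,v)|$.*

We use the following goals. For $W\subseteq V$ and $r\ge1$, a *witness* is a set $Q\subseteq V$ with

$$|N(Q)|\le r\qquad\text{and}\qquad|Q\cap W|<(1+\eta)r.$$

The goal $\mathcal H_r(W)$ consists of the regions contained in some witness. Such a region is separated from all but a few vertices of $W$ by at most $r$ vertices. We let $\mathcal H_0(W)$ be the empty family, so that pursuing it means conditioning until nothing is left. The goal $\mathcal H_r(W)$ is *admissible* if $r\le k$ and $|W|<9k$.

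**Theorem 5**

*(a) A tidy region has fewer than $9k$ neighbors. Steps can be carried out efficiently, and $t$ consecutive steps choose at most $t+(9k+t)/\eta$ vertices on any branch.*

*(b) If $C$ is tidy and $r\ge0$, the difficulty of $\mathcal H_r(N(C))$ on $C$ is at most $d_r$.*

*(c) Let $Y_0,\dots,Y_t$ be tidy regions, each obtained from its predecessor by one step. If $r\ge1$ and $Y_t\in\mathcal H_r(N(Y_0))$, then some $Y_i$ has at most $(2+\varepsilon)r+1$ neighbors.*

By (b), a policy devoted to a single $r$ can meet its goal within $d_r$ choices. By (c), any sequence of steps that meets this goal passes through a small context. It remains to meet the goals of all values of $r$ together.

## 5 Pursuing Many Goals at Once

A *plan* $\mathcal D$ is a list of polynomially many orders, viewed as a uniform distribution. The remaining work on a goal is measured by

$$\varphi^{\mathcal H}_{\mathcal D}(C,v)=\mathbb E_{\sigma\in\mathcal D}\,|\mathrm{anc}^{\mathcal H}_\sigma(C,v)|.$$

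By (2), for regions $Y\subseteq C$ and $v\in Y$,

$$\mathrm{anc}^{\mathcal H}_\sigma(Y,v)\subseteq\mathrm{anc}^{\mathcal H}_\sigma(C,v)\cap Y.\tag{3}$$

In particular, conditioning never increases $\varphi$. Given goals $\mathcal G_1,\dots,\mathcal G_g$, where $0\le g\le n$, we write a superscript $i$ in place of $\mathcal G_i$.

Our first tool follows a plan deterministically. It makes progress on every goal, unless that goal or one listed before it is met.

**Theorem 6 (ADVANCE)** *Given a region $C$, a plan $\mathcal D$, admissible goals $\mathcal G_1,\dots,\mathcal G_g$ and $h\ge1$, one can efficiently construct a policy on $C$ of height at most $704h+176k$ with the following properties. The root is not open. For every open region $Y$, every $i$ with $Y\notin\mathcal G_1\cup\dots\cup\mathcal G_i$, and every $v\in Y$,*

$$\varphi^i_{\mathcal D}(Y,v)\le\varphi^i_{\mathcal D}(C,v)-h.$$

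The second tool adds a goal to a plan.

**Theorem 7 (INSERT)** *There is an absolute constant $c_0$ and an efficient algorithm with the following property. It takes a region $C$, a plan $\mathcal D$, admissible goals $\mathcal G_1,\dots,\mathcal G_g,\mathcal H$ and an integer $D\ge k$, and returns a plan $\mathcal D'$. If the difficulty of $\mathcal H$ on $C$ is at most $D$, then for all $i$ and all $v\in C$,*

$$\varphi^i_{\mathcal D'}(C,v)\le\varphi^i_{\mathcal D}(C,v)+c_0k\qquad\text{and}\qquad\varphi^{\mathcal H}_{\mathcal D'}(C,v)\le c_0D.\tag{4}$$

The coefficient of $\varphi^i_{\mathcal D}$ in (4) is exactly one. This is essential, since a larger coefficient would compound over repeated insertions. The inequalities (4) can be checked efficiently, and we say that INSERT *succeeds* when they hold.

A policy on a tidy region can be *followed by steps*. We keep the current tidy region inside a node of the policy. If the vertex chosen at that node lies in the current region, we take a step at that vertex. In either case, each resulting region lies inside a child of the node, and we continue from that child until the node is open.

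Figure 1 gives the construction. A goal of level $j$ is inserted once every $2^{j+1}$ rounds, and we will show that it is met before the next goal of its level arrives. Each round inserts only one goal, so its progress can exceed the loss in (4).

```
Algorithm ALL-DT
  call ROUND(V, any plan, no goals, 1)
  convert the resulting order into a dtree (Theorem 2)

ROUND(C, plan, goals, t)
 01. j ← the largest integer such that 2^j divides t
 02. for r ← 0, 1, ..., k, until the first success:
 03.     run INSERT on the goal H_r(N(C)) with D = 2^j k
 04. adopt the successful plan, and add its goal with level j
 05. repeat three times, separately in each region produced:
 06.     discard the goals that C meets
 07.     list the rest by increasing level, newest first within a level
 08.     follow ADVANCE(C, plan, goals, 2 c_0 k) by steps
 09.     C ← the resulting tidy region
 10. ROUND(C, plan, goals, t + 1)
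```

Figure 1: Construction of the dtree. One execution of lines 06–09 is a *phase*. A branch ends when no vertices remain in it.

## 6 Relation to Earlier Work

### 6.1 Time–Space Tradeoffs

Allen and Darwiche [1] search for the best cache allocation in a fixed dtree. Dechter and El Fattah [12] obtain a sequence of tradeoffs by merging the clusters of a given jointree. Neither approach compares its starting decomposition with all others. Cache entries may also be discarded during a run [10, 17], and Deeds, Merkl, Pichler and Suciu [13] compare several classes of query plans that do so. These stronger schemes lie outside our comparison class.

Our policies are the pseudo-trees of Freuder and Quinn [15], also called elimination trees. Nested dissection approximates the two ends of the curve, treewidth and treedepth, simultaneously within polylogarithmic factors [5]. For treedepth alone, polynomial-time approximations include [9] and the recent $O(\log n)$-approximation of Anand [2]. The case $r=0$ of Theorem 3 gives a constant factor in single-exponential time. Our contribution is the simultaneous guarantee for all $r$, with the sharp factor 2. We know of no earlier result of this kind, even as an existence statement.

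### 6.2 Sources of the Techniques

Splitting the boundary of a region is the device of Robertson and Seymour [19], and our use of Menger's theorem follows the theory of linked decompositions [22]. Berendsohn and Kozma [4] bound the boundaries in search trees on trees at a small cost in depth. Sadeh, Kaplan and Zwick [20] round fractional search trees on trees, which is related to the one-goal case of Theorem 6.

The potential $\Gamma$ in the proof of Theorem 7 expresses the charging argument of Charikar and Chatziafratis [6], which Szyfelbein [21] applied to vertex separators. The square-root potential is the classical Bhattacharyya coefficient. Lemma 1 uses Reed's partition of a spanning tree [18], and Feige and Mahdian [14] gave a randomized result of the same type.

## 7 Conclusion

A dtree can be chosen before the memory is known. One dtree is polynomially optimal in time at every memory size, provided that its cache width may exceed that of its competitor by a factor slightly above 2. No factor below 2 suffices.

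The constants in our time exponent are very large, so the result is structural and the algorithm is not proposed for practical use. We do not know whether the dependence on $1/\varepsilon$ is necessary, or whether a similar theorem holds when caches may be purged.

## A Proofs

We use Menger's theorem and three other standard facts.

**(F1) Balanced separators** [8, Chapter 7]. Let $Y\subseteq V$ carry nonnegative weights of total $y$. Some $X\subseteq Y$ with $|X|\le k$ leaves every component of $Y-X$ with weight at most $y/2$. Whenever all components have weight at most $y/2$, they can be grouped into two sides of weight at most $2y/3$ each.

**(F2) Important separators** [7, 16]. Let $z\notin W'\subseteq V$, and consider the sets $Q$ with $z\in Q$, $Q\cap W'=\emptyset$ and $|N(Q)|\le r$. In $\exp(O(r))\,\mathrm{poly}(n)$ time and polynomial space, one can enumerate a family of these sets such that every connected set of this kind is contained in a member of the family.

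**(F3) Multiplicative weights** [3]. Suppose each order has a loss in $[-n,n]$ on each of $J\ge2$ indices. Suppose also that, for any positive probability vector on the indices, a procedure finds an order with expected loss at most $L$. Then $O(n^2\log J)$ calls, on rational vectors of polynomial size, produce a list of orders whose average loss is at most $L+1$ on every index.

For an admissible goal $\mathcal H_r(W)$ with $r\ge1$, apply (F2) to every $z\in V$ and every $W'\subseteq W\setminus\{z\}$ with $|W\setminus W'|<(1+\eta)r$. This efficiently enumerates a family of witnesses. Every component of a witness is a witness, so a region meets the goal exactly when it lies in an enumerated witness. In particular, membership can be tested efficiently. The empty goal has no witnesses.

### Proof of Theorem 1

The context of a child of $p$ is contained in $\mathsf{context}(p)\cup\mathsf{cutset}(p)$.

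(a) Let $t$ and $p$ be as in Definition 1. By (1), each child of $t$ receives $q^s$ calls, where $s$ is the sum in that definition. There are $n-1$ internal nodes and $2n-1$ nodes in all. Since $G$ is connected, only the root has an empty context, and caching at the root does not change (1).

(b) Induction from the root gives $\mathsf{ave}(t)\ge q^{|\mathsf{context}(t)|}$ for every node. Let $t$ and $p$ attain $\mathrm{cw}_r(T)$. Each child of $p$ receives at least $q^{|\mathsf{context}(p)|+|\mathsf{cutset}(p)|}$ calls. Each later node $t'$ on the path to $t$ multiplies the number of calls by at least $q^{|\mathsf{cutset}(t')|}(1-\mathsf{cf}(t'))$. These nodes have contexts of size at least $r+1$, so their cache factors sum to at most $1/2$. Hence $\prod(1-\mathsf{cf}(t'))\ge1/2$. □

### Proof of Theorem 2

In both Definitions 1 and 2, replacing the designated ancestor by a higher one cannot decrease the sum. For dtrees this follows from the inclusion above. For orders it follows from $N(R(u'))\subseteq N(R(u))\cup\{u\}$, where $u'$ is a child of $u$. Thus $\mathrm{cw}_r$ is nonincreasing in $r$, and we may bound it using any ancestor whose context has size at most $r$.

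*From an order to a dtree.* The variables of a CPT form a clique, so they lie on one branch. Assign the CPT to the last of them. Working upwards, form $T_u$ by combining, in any binary fashion, the CPTs assigned to $u$ and the trees of the children of $u$.

The tree $T_u$ contains exactly the CPTs that mention a variable of $R(u)$. Its context is therefore contained in $N(R(u))$. A variable in a child region of $u$ occurs only in the tree of that child. Hence every node created at $u$ has its cutset inside $\{u\}\cup N(R(u))$.

Let node $t$ be created at $v$, and let $u$ be as in Definition 2. The context of $T_u$ and the cutsets from its root to $t$ are pairwise disjoint. They lie in the union of $N(R(u))$ and the path from $u$ to $v$. Their sizes therefore sum to at most $\mathrm{cw}_r(\sigma)$.

*From a dtree to an order.* Assign each variable to the lowest common ancestor of the leaves that mention it. An internal node receives its cutset, and a leaf receives at most its own variable. Order the variables by increasing depth of their nodes.

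Let $I(t)$ be the set of variables assigned to the subtree of $t$. Then $N(I(t))\subseteq\mathsf{context}(t)$, and these variables precede all of $I(t)$. Consequently each component of $I(t)$ is a region of the order, and $R(x)\subseteq I(t)$ for all $x\in I(t)$.

Given $v$, let $t$ be its node, or the parent of that node if it is a leaf. Take $p$ as in Definition 1. The component of $I(p)$ containing $v$ has at most $|\mathsf{context}(p)|$ neighbors. Every ancestor of $v$ in this component is assigned to a node between $p$ and the node of $v$. The sum for $v$ is therefore at most $\mathrm{cw}_r(T)+1$. □

### Proof of Theorem 3

We use Theorems 5–7, whose proofs below do not depend on this one.

The region $V$ is tidy, and so is the current region at the start of each phase. All goals are admissible by Theorem 5(a). Line 03 succeeds for some $r$, by Theorems 5(b) and 7, because $d_k=w+1\le k$. Every phase chooses at least one new vertex, so there are at most $n$ phases in total. The algorithm is therefore efficient, and it produces an order $\sigma$. Each phase takes $O(k)$ steps on a branch. By Theorem 5(a), each round chooses $O(k/\varepsilon)$ vertices on a branch.

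*Claim. Let a goal of level $j$ be inserted in round $t$, and put $L=2^{j+1}$. On every branch that survives round $t+L-1$, the region at the end of that round meets the goal.*

We use induction on $j$. Suppose the final region does not meet the goal, and let $v$ be one of its vertices. Then no earlier region of these $L$ rounds meets the goal either.

Call a phase *bad* if it ends in a region that meets a lower-level goal listed in that phase. That goal is then discarded, so each goal makes at most one phase bad. By induction, at most one goal of each lower level is unmet when round $t$ begins. At most $L-1$ further goals are inserted in the $L$ rounds. Hence at most $j+L-1\le2L$ of the $3L$ phases are bad.

By Theorem 6 and (3), each of the other phases lowers the value of $\varphi$ for our goal at $v$ by at least $2c_0k$. By (4), this value starts at no more than $c_02^jk$, and each later insertion raises it by at most $c_0k$. Its final value is at most

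$$c_0kL/2+c_0k(L-1)-2c_0kL<0.$$

This is impossible, which proves the claim.

Now fix $r\le k$, and let $j\ge0$ be least with $2^jk\ge d_r$. Since $k=O(w)$ and $d_r>w$, we have $2^jk=O(d_r)$. By Theorems 5(b) and 7, each goal of level $j$ has the form $\mathcal H_{r'}(N(C))$ with $r'\le r$. There are two cases.

- If $r'=0$, the goal cannot be met. By the claim, the branch ends within $2^{j+1}$ rounds.
- If $r'\ge1$, the claim and Theorem 5(c) apply. Within $2^{j+1}$ rounds, the branch either ends or passes through a region with at most $\rho=\lfloor(2+\varepsilon)r\rfloor+1$ neighbors.

A goal of level $j$ is inserted every $2^{j+1}$ rounds, starting at round $2^j$. For $r=0$, every branch thus has $O(2^j)$ rounds, and $\mathrm{cw}_0(\sigma)=O(d_0/\varepsilon)$. For $r\ge1$, any stretch of a branch whose regions all have more than $\rho$ neighbors overlaps $O(2^j)$ rounds. Hence

$$\mathrm{cw}_\rho(\sigma)\le\rho+O(2^jk/\varepsilon)=O(d_r/\varepsilon).$$

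For $r>k$, the bound follows from the case $r=k$, since $d_r=d_k$. Finally, Theorem 2 converts $\sigma$ into a dtree. It also gives $2\le d_r\le\mathrm{opt}_r+1$, so $d_r\le2\,\mathrm{opt}_r$. □

### Proof of Theorem 4

The moral graph has vertices $1,\dots,n$, and two vertices are adjacent when they differ by at most $r$. The natural order gives $\mathrm{opt}_r\le r+1$. Recursively conditioning on the $r$ middle vertices of each interval gives $\mathrm{opt}_0\le r(1+\log_2n)$.

Convert $T$ into an order $\sigma$ by Theorem 2. Its height is at most $h$. Call the first $r$ and the last $r$ vertices *end vertices*, and let $U$ be the set of their ancestors. Then $|U|\le2rh$. A region without end vertices has at least $2r$ neighbors, namely $r$ below its minimum and $r$ above its maximum. So $|N(R(u))|\le2r-1$ implies $u\in U$.

If $U=V$, then $n\le2rh$ and the bound is trivial. Otherwise, let $I$ be a longest interval disjoint from $U$. Then $n\le2rh(|I|+1)$.

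Consider the policy of $\sigma$ on $I$. Each of its regions has at most two children. Follow the branch that always enters a largest child. Suppose this branch has $\ell$ vertices, and $s$ of its regions have two children. Then $|I|\le\ell\,2^s$.

When a region has two children, a block of at least $r$ consecutive integers lies between them. Each of these integers is the chosen vertex or a neighbor of the region within $I$, so it lies on the branch. The blocks are disjoint, because all later regions lie on one side of each block. Therefore $\ell\ge rs$.

By (2), the $\ell$ vertices are ancestors of the last of them in the policy on $V$, so $\ell\le h$. None of them is in $U$, which is closed under taking ancestors. Hence $\mathrm{cw}_{2r-1}(\sigma)\ge\ell$. Combining these bounds gives $n\le4rh^2\,2^{\ell/r}$ and $\ell\le\mathrm{cw}_{2r-1}(T)+1$, as required. □

### Proof of Theorem 5

We first record two properties of splits and one of tidy regions.

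*Splits shrink contexts.* Let $Z$ be a split of $Y$, and put $W=N(Y)$. Since $|Z|<p$ and $Y$ is connected, $Z\cap Y$ is nonempty. A component $Y'$ of $Y-Z$ cannot have neighbors in both $W_1\setminus Z$ and $W_2\setminus Z$. By symmetry, assume it has none in $W_2\setminus Z$. Then $N(Y')\subseteq(W\setminus W_2)\cup Z$, so

$$|N(Y')|\le|W|-p+|Z|\le|N(Y)|-\eta\,|Z\cap Y|.\tag{5}$$

*Splits link the new context to the old one.* We show the following.

(L) There are vertex-disjoint paths, one starting at each vertex of $N(Y')$, whose last vertices lie in $N(Y)$ and whose other vertices lie in $Y\setminus Y'$.

Menger's theorem gives $|Z|$ disjoint $W_1$–$W_2$ paths with interiors in $Y$, each containing exactly one vertex of $Z$. Give each vertex of $N(Y')\cap(W\setminus W_2)$ the one-vertex path. Every other $z\in N(Y')$ lies in $Z\setminus W_1$, and we give it the part of its Menger path from $z$ to $W_2$. This part avoids $W\setminus W_2$. It also avoids $Y'$, since otherwise $Y'$ would have a neighbor in $W_2\setminus Z$. This proves (L).

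Concatenating such paths preserves disjointness, because the new vertices lie inside $Y'$ and the old paths lie outside it. So (L) holds whenever $Y'$ is obtained from $Y$ by a sequence of splits, including the empty sequence.

*Tidy contexts lie mostly on one side of a small cut.* For a tidy region $Y$ and any $Q\subseteq V$, put

$$a=|N(Y)\cap Q|,\qquad b=|N(Y)\setminus(Q\cup N(Q))|,\qquad f=|Y\cap N(Q)|.$$

Every path with interior in $Y$ between the first two sets meets the third. As $Y$ has no split,

$$\min(a,b)=0\qquad\text{or}\qquad\min(a,b)<(1+\eta)f.\tag{6}$$

(a) Suppose $|N(Y)|\ge9k$. Apply (F1) to $V$, with unit weights on $N(Y)$. Each side contains at least $|N(Y)|/3-k\ge2k$ vertices of $N(Y)$. This gives a split with $p=2k$, so $Y$ is not tidy.

Choosing one vertex adds at most one neighbor, and splits reduce the number of neighbors. Splits are therefore sought only in regions with at most $9k$ neighbors, where $3^{9k}$ minimum-cut computations suffice. Summing (5) along a branch shows that the splits in $t$ steps choose at most $(9k+t)/\eta$ vertices.

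(b) For $r=0$, this follows from (3). Let $r\ge1$, put $W=N(C)$, and let $\sigma$ attain $d_r$. Call a region $R$ of $\sigma$ *big* if $|N(R)|\le r$ and $|R\cap W|\ge(1+\eta)r$. If $V$ is not big, it is a witness and the difficulty is zero.

Otherwise, let $R_0=R(u)$ be a minimal big region. By (6), applied to $C$ and $R_0$, the set $Q_0=V\setminus(R_0\cup N(R_0))$ contains fewer than $(1+\eta)r$ vertices of $W$. Since $N(Q_0)\subseteq N(R_0)$, it is a witness. By minimality, every region of $\sigma$ strictly inside $R_0$ with at most $r$ neighbors is also a witness.

Let $\tau$ list $N(R_0)$ first and the remaining vertices as in $\sigma$. Under $\tau$, a vertex of $Q_0$ has its region inside $Q_0$, and a vertex of $R_0$ keeps its region. Consider $\mathrm{anc}^{\mathcal H_r(W)}_\tau(V,v)$ for any $v$. Apart from vertices of $N(R_0)$, it contains only a path descending from $u$ on which every region after the first has more than $r$ neighbors. Its size is at most $\mathrm{cw}_r(\sigma)=d_r$. Now restrict to $C$ using (3).

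(c) Let $Q\supseteq Y_t$ be a witness, and define $a_i,b_i,f_i$ from $Y_i$ and $Q$ as above. Since $b_t=0$, there is a first index $i$ with $b_i\le(1+\eta)f_i$. We claim that

$$|N(Y_i)\cap(Q\cup N(Q))|\le(1+\eta)r+1+(r-f_i).\tag{7}$$

For $i=0$, this follows from the definition of a witness.

For $i>0$, the choice of $i$ and (6) give $a_{i-1}\le(1+\eta)r$. Let $Y\supseteq Y_i$ be the region obtained from $Y_{i-1}$ by choosing the first vertex of the step. Then $|N(Y)\cap Q|\le(1+\eta)r+1$. Take the paths (L) from $N(Y_i)$ to $N(Y)$. A path that starts in $Q\cup N(Q)$ either ends in $N(Y)\cap Q$ or meets $N(Q)\setminus Y_i$. The latter set has at most $r-f_i$ vertices. The paths are disjoint, so (7) follows.

Adding $b_i$ to (7) gives

$$|N(Y_i)|\le(2+\eta)r+1+\eta f_i\le(2+\varepsilon)r+1.\qquad\square$$

### Proof of Theorem 6

We need a way to find balanced separators in polynomial space.

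**Lemma 1** *Let a region $Y$ carry nonnegative rational weights of total $y>0$. Let $s$ be the least size of a set whose removal leaves components of weight at most $y/2$. One can efficiently find $X\subseteq Y$ with $|X|\le s\le k$ whose removal leaves components of weight at most $3y/4$.*

*Proof.* We have $s\le k$ by (F1). Normalize $y=1$, put $\gamma=1/36$, and let $X^*$ attain $s$. We describe a procedure that succeeds after $O(s)$ correctly guessed bits. It then suffices to try the values of $s$ in increasing order, enumerate the guesses, and verify each output.

Maintain a set $X_0\subseteq X^*$, initially empty. If no component of $Y-X_0$ weighs more than $3/4$, output $X_0$. Otherwise, let $K$ be that component and take a rooted spanning tree of $K$. Repeatedly detach a lowest remaining subtree of weight more than $\gamma/s$. Call these subtrees, together with any remainder, *clusters*, and call their roots *heads*. The *mass* of a head is the weight of its cluster.

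There are at most $s/\gamma+1$ heads. Removing its head breaks a cluster into connected pieces of weight at most $\gamma/s$, each adjacent to the head. A set of at most $s$ vertices therefore hits pieces of total weight at most $\gamma$. After that set is removed, every other piece is still attached to its head, provided that the head survives.

*Case 1: the heads in $X^*$ have total mass at most $\gamma$.* Group the components of $Y-X^*$ into two sides by (F1). Guess the sets $A$ and $B$ of heads on the two sides. Each has mass at most $2/3+\gamma$. Compute a smallest $Z\subseteq K\setminus(A\cup B)$ separating $A$ from $B$ in $K$. Then $|Z|\le|X^*\cap K|\le s-|X_0|$. Each component of $K-Z$ misses $A$ or $B$, so it weighs at most $(2/3+\gamma)+\gamma+\gamma=3/4$. Output $X_0\cup Z$.

*Case 2: the heads in $X^*$ have total mass more than $\gamma$.* Sort the heads by decreasing mass. For some $i$, more than $\gamma i$ of the first $i$ heads are in $X^*$, since otherwise summation by parts would bound their total mass by $\gamma$. Guess $i$ and these heads, using $O(i)$ bits. Add them to $X_0$ and repeat.

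The values of $i$ over all repetitions sum to at most $s/\gamma$, and Case 1 occurs at most once. So $O(s)$ bits are guessed in total. □

To prove the theorem, we construct a policy of height at most $176k$ whose root is not open, and in which each open region $Y$ satisfies the required inequality with $\mathrm{depth}(Y)/704$ in place of $h$. Repeating this construction in every open region of total depth less than $704h$ then gives the theorem. The decreases add up, because a region that does not meet a goal has no superset that meets it.

The construction runs in stages $j=1,2,4,\dots$. Stage $j$ starts with an open region $K$, an index $\ell\le g$, and sets $A_\sigma\subseteq C$ of size at most $j$ for $\sigma\in\mathcal D$. They satisfy two invariants.

- (I1) For each $v\in K$, at least $7/8$ of the orders $\sigma$ have $|A_\sigma|=j$ and $A_\sigma\subseteq\mathrm{anc}^i_\sigma(C,v)$ for all $i\le\ell$.
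- (I2) If $\ell<g$, then $K\in\mathcal G_{\ell+1}$.

Initially $K=C$, the set $A_\sigma$ consists of the first vertex of $C$ in $\sigma$, and $\ell\ge0$ is largest with $C\notin\mathcal G_1\cup\dots\cup\mathcal G_\ell$.

Put $\nu(u)=\Pr_\sigma[u\in A_\sigma]$, so that $7j/8\le\nu(C)\le j$. Call a region $Y\subseteq K$ *light* if $\nu(Y)\le3j/4$. A light region differs from $C$. If $Y$ is light and $Y\notin\mathcal G_1\cup\dots\cup\mathcal G_i$, then $i\le\ell$ by (I2). By (3) and (I1), every $v\in Y$ then satisfies

$$\varphi^i_{\mathcal D}(C,v)-\varphi^i_{\mathcal D}(Y,v)\ \ge\ \mathbb E_\sigma\,|\mathrm{anc}^i_\sigma(C,v)\setminus Y|\ \ge\ \tfrac78j-\nu(Y)\ \ge\ \tfrac18j.\tag{8}$$

Stage $j$ conditions in $K$ on a set $S$ of at most $44j$ vertices, and leaves the light components open. Their depth is less than $88j$, so (8) is the required inequality. At most one component is not light, and it passes to the next stage.

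If $j\ge k$, Lemma 1 gives a set $S$ that makes all components light (take $S=\emptyset$ if $\nu(K)=0$). So the last stage has $j<2k$, and the height is at most $176k$.

Now let $j<k$. For each $\sigma$, start with $Z_\sigma=C$ and $B_\sigma=\emptyset$. Do the following $2j$ times, stopping early if $Z_\sigma$ becomes empty. Add the first vertex of $Z_\sigma$ to $B_\sigma$, and replace $Z_\sigma$ by its child of $\nu$-weight more than $j/2$, or by $\emptyset$ if there is none. The resulting sets have two properties.

- Every region inside $C-B_\sigma$ of weight more than $j/2$ lies in $Z_\sigma$.
- If $v\in Z_\sigma$, then $|B_\sigma|=2j$. If also $Z_\sigma\notin\mathcal G_i$, then $B_\sigma\subseteq\mathrm{anc}^i_\sigma(C,v)$.

Put $p(v)=\Pr_\sigma[v\in Z_\sigma]$ and $b(v)=\Pr_\sigma[v\in B_\sigma]$. We make three choices.

1. Choose $\theta\in[7/8,15/16)$ such that $S_\theta=\{u\in C:p(u)\le\theta<p(u)+b(u)\}$ has at most $32j$ vertices. This is possible because its average size is at most $16\sum_ub(u)\le32j$. Adjacent $u,v\in C$ satisfy $p(v)\le p(u)+b(u)$. Hence a region inside $C-S_\theta$ has $p>\theta$ either everywhere or nowhere.
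2. Let $L=\{v\in C:p(v)\le15/16\}$. Choose $\sigma_1,\dots,\sigma_5$ with $\nu(L\cap Z_{\sigma_1}\cap\dots\cap Z_{\sigma_5})\le(15/16)^5j<3j/4$. Independent random choices achieve this in expectation, and we can try all 5-tuples.
3. If some nonempty $Z_\tau$ belongs to some $\mathcal G_i$ with $i\le\ell$, choose $\tau$ so that $i$ is least, and put $\ell'=i-1$. Otherwise choose any $\tau$, and put $\ell'=\ell$.

Let $S=S_\theta\cup B_{\sigma_1}\cup\dots\cup B_{\sigma_5}\cup B_\tau$, so that $|S|\le44j$. Suppose a component $K'$ of $K-S$ is not light. Then it lies in $Z_\tau$ and in all five sets $Z_{\sigma_i}$. By the second choice it is not contained in $L$. By the first choice it then has $p>\theta\ge7/8$ everywhere. By the third choice, (I1) and (I2) hold at stage $2j$ for $K'$, $\ell'$ and the sets $B_\sigma$. □

### Proof of Theorem 7

We first prove a version for weighted averages.

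**Lemma 2** *Suppose $\mathcal H$ has difficulty at most $D$ on $C$, and put $\lambda=k/D\le1$. Let $\mu_1,\dots,\mu_g\ge0$ and $\nu>0$ be rational weights on $C$, with $\sum_i\mu_i\le\nu$ and $\nu(C)=1$. Given an order $\sigma$, one can efficiently construct an order $\sigma'$ with*

$$\sum_{i,v}\mu_i(v)|\mathrm{anc}^i_{\sigma'}(C,v)|+\lambda\sum_v\nu(v)|\mathrm{anc}^{\mathcal H}_{\sigma'}(C,v)|\ \le\ \sum_{i,v}\mu_i(v)|\mathrm{anc}^i_{\sigma}(C,v)|+8708k.\tag{9}$$

*Proof.* For a region $Y\subseteq C$, put

$$M(Y)=\sum_{i:\,Y\notin\mathcal G_i}\mu_i(Y).$$

Then $M(Y)\le\nu(Y)$, and the values of $M$ on disjoint subregions of $Y$ sum to at most $M(Y)$.

Let the *price* of choosing a vertex in $Y$ be $M(Y)$ if $Y\in\mathcal H$, and $M(Y)+\lambda\nu(Y)$ otherwise. The left side of (9) is the total price of the policy of $\sigma'$. The sum on the right is $F(C)$, where

$$F(Y)=\sum_{u\in Y}M(R^Y_\sigma(u)).$$

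For the analysis only, let $\beta$ be an order attaining the difficulty of $\mathcal H$. Put $e(u)=\nu(R^C_\beta(u))$ if this region does not meet $\mathcal H$, and $e(u)=0$ otherwise. Then $\sum_ue(u)\le D$. Define

$$\Gamma(Y)=\sum_{u\in Y}\min\{\nu(Y),\,2e(u)\}.$$

Our potential is $\Psi(Y)=F(Y)$ for $Y\in\mathcal H$, and otherwise

$$\Psi(Y)=F(Y)+256\,\lambda\,\Gamma(Y)+8192\,k\sqrt{M(Y)\nu(Y)}+4k\,\nu(Y).$$

Since $\lambda\Gamma(C)\le2k$, we have $\Psi(C)\le F(C)+8708k$. It suffices to construct, by induction on $|Y|$, a policy on $Y$ with no open regions and total price at most $\Psi(Y)$.

If $Y\in\mathcal H$, we follow $\sigma$, at price $F(Y)$. Otherwise put $x=M(Y)$ and $y=\nu(Y)$. We will condition on a nonempty set $S\subseteq Y$, at a total price of at most $|S|(x+\lambda y)$. We must show that the price is covered by the *drop* $\Psi(Y)-\sum_{Y'}\Psi(Y')$, where $Y'$ ranges over the components of $Y-S$. Each of the four terms of $\Psi$ has a nonnegative drop. For $F$ this follows from (2), for the square root it follows from the Cauchy–Schwarz inequality, and for the other two it is immediate.

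*Case 0: some enumerated witness $Q$ of $\mathcal H$ has $\nu(Q\cap Y)>y/2$.* Take $S=N(Q)\cap Y$. This set is nonempty, because $Y$ is connected, intersects $Q$, and is not contained in $Q$. The price is at most $2ky$. Every component that intersects $Q$ lies in $Q$, and so meets $\mathcal H$. The last term of $\Psi$ therefore drops by at least $2ky$.

From now on assume that Case 0 does not apply. Then every subregion of $Y$ that meets $\mathcal H$ has weight at most $y/2$.

Let $U=\{u\in Y:e(u)>y/2\}$. Consider a component $Z$ of $Y-U$, with first vertex $u$ in $\beta$. It lies inside $R^C_\beta(u)$. So either $Z\in\mathcal H$ or $\nu(Z)\le e(u)$, and in both cases $\nu(Z)\le y/2$. Lemma 1 therefore finds a set $X$ with

$$1\le|X|\le\min(|U|,k)$$

whose removal leaves components of weight at most $3y/4$.

We use two sources of drop, both valid for any $S$.

(A) *If every component has $\nu(Y')\le15y/16$, the second term drops by at least $16\lambda y|X|$.* Indeed, the contribution of each $u\in U$ to $\Gamma$ falls from $y$ to at most $15y/16$.

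(B) *If $x>0$ and some component has $|M(Y')/x-\nu(Y')/y|\ge1/16$, the third term drops by at least $16kx$.* To see this, put $s=M(Y')/x$ and $t=\nu(Y')/y$. Apply Cauchy–Schwarz to the other components. The square roots of all components then sum to at most

$$\sqrt{xy}\,\Big(\sqrt{st}+\sqrt{(1-s)(1-t)}\Big)\le\sqrt{xy}\,\Big(1-\tfrac12(s-t)^2\Big).$$

Their drop is therefore at least $\sqrt{xy}/512\ge x/512$.

Let $P=\{u\in Y:M(R^Y_\sigma(u))>14x/16\}$.

*Case 1: $x\le\lambda y$.* Take $S=X$. The price is at most $2\lambda y|X|$, which (A) covers.

*Case 2: $x>\lambda y$ and $|P|\le16|X|$.* The set $P$ is nonempty and closed under taking ancestors in the policy of $\sigma$ on $Y$. Take $S=P$, choosing its vertices as $\sigma$ does. The components are regions of that policy, and each has $M(Y')\le14x/16$.

The drop of $F$ equals the $M$-part of the price exactly. The rest of the price is at most

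$$\lambda y|P|\le16\lambda y|X|\le16kx.$$

If every component has $\nu(Y')\le15y/16$, then (A) covers it. Otherwise some component has $\nu(Y')>15y/16$ and $M(Y')\le14x/16$, and (B) covers it.

*Case 3: $x>\lambda y$ and $|P|>16|X|$.* Take $S=X$. The part $\lambda y|X|$ of the price is covered by (A). It remains to cover $x|X|\le kx$.

If some component has $M(Y')>13x/16$, then (B) covers it, since $\nu(Y')\le12y/16$. Otherwise, the contribution of each $u\in P$ to $F$ falls from more than $14x/16$ to at most $13x/16$. Then $F$ drops by at least $x|P|/16\ge x|X|$.

This completes the induction. The choices made do not depend on $\beta$, and there are at most $n$ of them. The construction is therefore efficient, and it returns some order even if the assumption on the difficulty fails. □

We now apply (F3) to the indices $(i,v)$, where $0\le i\le g$ and $v\in C$. (If there is only one index, a single call suffices.) The loss of an order $\sigma'$ on $(i,v)$ is

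$$\lambda\,|\mathrm{anc}^{\mathcal H}_{\sigma'}(C,v)|\quad\text{for }i=0,\qquad\qquad|\mathrm{anc}^i_{\sigma'}(C,v)|-\varphi^i_{\mathcal D}(C,v)\quad\text{for }i\ge1.$$

Given a positive probability vector $\pi$, put $\mu_i(v)=\pi(i,v)$ for $i\ge1$, and $\nu(v)=\sum_{i\ge0}\pi(i,v)$. Choose $\sigma\in\mathcal D$ to minimize the sum on the right of (9). That sum is then at most $\sum_{i,v}\mu_i(v)\varphi^i_{\mathcal D}(C,v)$. Lemma 2 returns an order whose expected loss under $\pi$ is at most $8708k$.

By (F3), we obtain a plan $\mathcal D'$ with average loss at most $8709k$ on every index. This is (4) with $c_0=8709$. The new plan has $O(n^2\log n)$ orders, whatever the length of the old one. □
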